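\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\lev}{\operatorname{lev}}

\title{A depth-free Kalikow decomposition:\\ local learning competes with every critical Hawkes network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hawkes networks whose synaptic weights are probability distributions and whose activations are $1$-Lipschitz. We prove that the output of any such network, whatever its depth, width, recurrence and memory, can be simulated up to an error $\varepsilon$ by reading $k(\varepsilon)$ randomly chosen input bits. Consequently, a network with one hidden layer and a local expert aggregation rule satisfies an oracle inequality against all these networks at once. The number of objects it needs is logarithmic in the number of features. The Lipschitz constant $1$ is the exact threshold: above it, every learning rule needs exponentially many objects.
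\end{abstract}

\section{INTRODUCTION}

A synapse has access to little more than the activity of the two neurons that it connects and a modulatory signal. A network, on the other hand, can compute through many layers and recurrent loops. It is natural to ask whether local rules can learn everything that a network can compute. For a single neuron and spike-timing-dependent plasticity, this question is known as the Spiking Neuron Convergence Conjecture \citep{legenstein}.

\citet{han} introduced a framework in which such questions can be settled by proofs. In their network, HAN, neurons are discrete-time Hawkes processes and the weights of each neuron form a probability distribution, updated by expert aggregation. When the activation is linear, the Kalikow decomposition says that a neuron copies one presynaptic spike chosen at random. In this case they prove an oracle inequality against the best weights of a network without hidden neurons, and they ask what can be done with hidden layers. Their later network CHANI \citep{chani} has hidden layers, trained one after the other, and provably learns classes defined by correlations between features.

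We ask for an oracle inequality in which the oracle may choose the \emph{architecture} as well as the weights. The activations used in HAN and CHANI (identity, clipping, rectification) are $1$-Lipschitz. We call \emph{critical} any network with this normalization, and we let the oracle use any critical network, with as many hidden neurons, layers and loops as it wishes.

The main step is to show that the Kalikow picture survives in these networks: the output neuron can be simulated by reading a bounded number of random input bits. For a Lipschitz constant smaller than $1$ this is to be expected, since the influence of distant layers decays geometrically. At $1$ there need be no decay. A signal can cross arbitrarily many rectifying layers and be slightly transformed by each, so the errors of a layer-by-layer approximation accumulate. Moreover a hidden spike is shared by all the neurons that read it, so the network cannot be unfolded into a tree of independent computations.

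\medskip
\noindent\textbf{Contributions.}\\
$\bullet$ We prove a \textbf{depth-free Kalikow decomposition} (Theorem \ref{thm:kalikow}). Up to $\varepsilon$, the spiking probability of any neuron of a critical network is a mixture of functions of $k(\varepsilon)$ input bits. The bound is uniform over inputs and networks. The activations need not be smooth or monotone.\\
$\bullet$ We deduce an \textbf{oracle inequality} with constant $1$ for a local rule, against all critical networks and for any sequence of objects (Theorem \ref{thm:oracle}). Any classification that some critical network performs with a fixed safety discrepancy is learned from $O(\log|I|)$ objects and in time polynomial in $|I|$, the number of input neurons (Corollary \ref{cor}).\\
$\bullet$ We show that the \textbf{threshold is sharp} (Theorem \ref{thm:super}). For any Lipschitz constant larger than $1$, the same task requires $2^{|I|}$ objects, whether or not the rule is local.

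\medskip
\noindent\textbf{Related Work.} Kalikow decompositions \citep{kalikow} are used to construct and simulate networks of spiking neurons \citep{galves,ost}. They are exact and concern one transition. To iterate them, one imposes a smallness condition which makes the backward exploration die out. Our decomposition is approximate, concerns the whole network, and holds on the boundary of the stability condition of \citet{bremaud}.

For deterministic networks with $\ell_1$-bounded weights, \citet{zhang} obtain polynomial-time learning at fixed depth, for smooth activations and inputs in the Euclidean ball. \citet{barron} and \citet{golowich} prove statistical bounds with a mild dependence on depth, which do not provide efficient algorithms. \citet{nakhleh} prove that depth saturates for norm-bounded ReLU networks of one variable, and \citet{rauchwerger} compress dense networks of fixed depth. For optimal stopping, a particular deterministic recursion of the same type, \citet{goldberg} show that a number of nested expectations depending only on the accuracy suffices. We know of no earlier depth-free bound for spiking networks.

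Our proof treats the network as a perturbation of a voter model \citep{cox} whose drift may be arbitrarily irregular. For Wright--Fisher equations on the line, irregular drifts have been handled by duality \citep{barnes,koskela}. In the first of these works, as in ours, coalescence compensates for unbounded branching. Here the graph is arbitrary and the estimates must be uniform in it. We also use bounding chains \citep{huber} and the inequality of van den Berg, Kesten and Reimer \citep{reimer}. The learning rule is a spiking version of exponentiated gradient \citep{kivinen}, and the lower bound adapts the multiplexing of \citet{vonneumann}. Both arguments are classical; the new ingredient is Theorem \ref{thm:kalikow}.

\section{FRAMEWORK}

\subsection{First notations and set-up}

The main notations are listed in Appendix \ref{app:notations}. We denote by $I$ the set of input neurons, and by $J$ both the set of classes and the set of output neurons. Objects $o(1),\dots,o(M)$ are presented in turn. This sequence is deterministic and otherwise arbitrary. During the presentation of an object $o$, the vectors of input spikes $(X^i_t)_{i\in I}\in\{0,1\}^I$, $t\in\mathbb Z$, are i.i.d.\ with a law depending on $o$, and independent of the earlier presentations. Simultaneous input spikes may be dependent.

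\subsection{Networks with hidden neurons}\label{sec:networks}

A \emph{Hawkes network} $\cN$ has a finite set $V\supset J$ of non-input neurons, which are silent at times $t\le0$. At time $t\ge1$ they spike independently given the past, neuron $v$ with probability
\begin{equation}\label{eq:hawkes}
\varphi^v\Big(\alpha^v+\sum_{i\in I\cup V}\sum_{l\ge1}\big(w_l^{i^+\to v}-w_l^{i^-\to v}\big)X^i_{t-l}\Big).
\end{equation}
Here $\alpha^v\in\mathbb R$ and $\varphi^v:\mathbb R\to[0,1]$. The excitatory and inhibitory weights $w^{i^\bullet\to v}_l$ of neuron $v$ form a finitely supported probability distribution on the pairs $(i^\bullet,l)$. Loops are allowed. The neurons of \citet{han} correspond to weights that factor into a synaptic strength and a function of the lag $l$.

\begin{definition}[Slope]
A network has \emph{slope} $L$ if all its activations $\varphi^v$ are $L$-Lipschitz. It is \emph{critical} if it has slope $1$.
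\end{definition}

Networks of slope less than $1$ are thus included among the critical ones. Each network comes with a finite nonempty set of read-out times, which may be arbitrarily late. We denote by $p^j_o(\cN)$ the average of $\P(X^j_t=1)$ over these times when $o$ is presented, and $p_o(\cN):=(p^j_o(\cN))_{j\in J}$.

\subsection{The learning network}

The learning network has an \emph{order} $k\ge2$ and one hidden layer $\cH$ of coincidence detectors with fixed weights. A hidden neuron $h$ is a list of $k$ pairs $(i^\bullet,l)$, with $i\in I$, $\bullet\in\{+,-\}$ and $1\le l\le k$. Hence $|\cH|=(2k|I|)^k$. Each pair of the list has weight $1/k$, the activation is $(\cdot)_+\wedge1$, and $\alpha^h=(1-k_+)/k$, where $k_+$ is the number of excitatory pairs. So $h$ spikes with probability $1/k$ if all its excitatory pairs carry a spike and none of its inhibitory pairs does. Otherwise it is silent.

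The output layer is linear. For the $m^{th}$ object, neuron $j$ spikes at time $t+1$ with probability $\sum_{h}w^{h\to j}_mX^h_t$. The learning network is therefore itself critical. We denote by $\widehat p^{\,h}_m$ the empirical firing rate of $h$ over the times $1,\dots,N$, and by $\widehat p^{\,j}_m$ that of $j$ over the times $2,\dots,N+1$. The object is classified in $\arg\max_j\widehat p^{\,j}_m$. To compare $\widehat p_m:=(\widehat p^{\,j}_m)_{j\in J}$ with the rates of another network, we multiply it by $c_k:=k2^k$, which does not affect the classification.

\subsection{Learning rule and gain formula}

Each object has a loss $\ell_m:\mathbb R^J\to\mathbb R$, which is convex with subgradients in $[-1,1]^J$. The \emph{error signal} $(e^j_m)_{j\in J}$ is the opposite of a subgradient of $\ell_m$ at $c_k\widehat p_m$. Each output neuron runs the EWA (Exponentially Weighted Average) algorithm over its presynaptic neurons:
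\begin{equation}\label{eq:rule}
g^{h\to j}_m:=e^j_m\,\widehat p^{\,h}_m,\qquad
w^{h\to j}_{m+1}\propto w^{h\to j}_m\exp\big(\eta g^{h\to j}_m\big),\qquad \eta:=\sqrt{2\ln|\cH|/M},
\end{equation}
starting from uniform weights. The gain is a presynaptic rate times a scalar, as in HAN, but the scalar now depends on the response of the network. We have two losses in mind.\\
$\bullet$ \emph{Quadratic loss.} The signal $e^j_m$ is $\ind_{o(m)\in j}-c_k\widehat p^{\,j}_m$, clipped to $[-1,1]$. It involves no other output neuron. On $[0,1]^J$, the corresponding loss is $\frac12\sum_j(z^j-\ind_{o(m)\in j})^2$.\\
$\bullet$ \emph{Hinge loss with parameter $\gamma$.} If $o(m)\in j$, then $\ell_m(z)=(\gamma/2-z^j+\max_{j'\ne j}z^{j'})_+$. When $j$ does not win clearly, it receives the signal $+1$ and its best competitor receives $-1$. All other signals are zero.

\subsection{Feasible network}

The next definition extends the feasible weight families of \citet{han}.

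\begin{definition}[Feasible network]
A network $\cN$ is \emph{feasible with safety discrepancy} $\gamma>0$ if $p^j_o(\cN)-p^{j'}_o(\cN)\ge\gamma$ for all $j\in J$, all objects $o\in j$ and all $j'\ne j$.
\end{definition}

\section{THEORETICAL RESULTS}

\subsection{Depth-free Kalikow decomposition}

In this section the input spike trains $x=(x^i_t)_{i\in I,t\in\mathbb Z}$ are fixed and arbitrary.

\begin{theorem}[Depth-free Kalikow decomposition]\label{thm:kalikow}
For every $\varepsilon\in(0,1)$ there is an integer $k(\varepsilon)\ge2$ with the following property. For every critical network, neuron $v\in V$ and time $t$, there is a random $\{0,1\}$-valued function $F$, each realization of which depends on at most $k(\varepsilon)$ coordinates of $x$, such that
\[
\sup_x\big|\P(X^v_t=1\mid x)-\E[F(x)]\big|\le\varepsilon .
\]
\end{theorem}

Hence one can draw $k(\varepsilon)$ input sites without looking at the input, read them, and decide whether $v$ spikes. For a linear network one site suffices, and this is the usual Kalikow decomposition. Our proof gives a very large $k(\varepsilon)$, namely a fourfold exponential of $O(\varepsilon^{-7})$. What matters here is that it does not depend on the network.

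The proof (Appendix \ref{app:kalikow}) has five steps. First, a $1$-Lipschitz neuron can only be nonlinear by losing part of its sensitivity to the input, so the total nonlinearity is bounded. Second, we smooth each activation at the scale of the mass that a sparse set of random marks would deliver to that neuron. The smoothing errors can then be hidden among the descendants of the marks, and do not accumulate. Third, we let each neuron copy a random presynaptic spike, except at occasional renewals. The central estimate (Proposition \ref{prop:survival}) shows that the number of renewals between the inputs and the output has a geometric tail. Fourth, we give each renewal a value that depends only on spikes which have undergone fewer renewals. This yields a computation of bounded depth, which we evaluate by sampling in the fifth step.

\subsection{Average learning}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
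Let $\varepsilon\in(0,1)$ and $k\ge k(\varepsilon)$. The learning network of order $k$, trained with rule \eqref{eq:rule}, satisfies
\[
\E\Big[\frac1M\sum_{m=1}^M\ell_m(c_k\widehat p_m)\Big]\le\inf_{\cN\text{ critical}}\frac1M\sum_{m=1}^M\ell_m\big(p_{o(m)}(\cN)\big)+|J|\big(\varepsilon+E_{\mathrm{reg}}(M)+E(N)\big),
\]
where
\[
E_{\mathrm{reg}}(M):=c_k\sqrt{\frac{2k\ln(2k|I|)}{M}}\qquad\text{and}\qquad E(N):=2c_k\sqrt{\frac kN}.
\]
\end{theorem}

The three errors come respectively from the decomposition, the regret of EWA and the randomness of the spikes. None depends on the competing network, which may even observe each object for much longer than $N$ steps. For fixed $\varepsilon$ and $|J|$, the total error is $O(\varepsilon)$ with $N=O(1)$ and $M=O(\log|I|)$. The size and running time of the learning network are then polynomial in $|I|$.

\begin{corollary}\label{cor}
Suppose that some critical network is feasible with safety discrepancy $\gamma$. Let $k\ge k(\gamma/4)$ and use the hinge loss with parameter $\gamma$. Then the expected proportion of misclassified objects is at most
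\[
\frac{2|J|}{\gamma}\big(E_{\mathrm{reg}}(M)+E(N)\big).
\]
\end{corollary}

No approximation error remains, and the bound tends to $0$ as $M$ and $N$ grow. This is an analogue of the convergence conjecture for whole Hawkes networks and a rate-based rule: whatever a critical network classifies with a margin can be learned locally.

\subsection{Above the critical slope}

For $x\in\{0,1\}^I$, the \emph{Boolean object} $x$ makes input neuron $i$ spike at every step if $x_i=1$, and never otherwise.

\begin{theorem}\label{thm:super}
Let $L>1$ and $|J|=2$.\\
$\bullet$ Consider a classification of the Boolean objects computed by a circuit of $S$ NAND gates. Some network of slope $L$ with $O_L(S\log(2S))$ neurons is feasible for it, with safety discrepancy $1/2$.\\
$\bullet$ Let $M\le2^{|I|}$. For any learning algorithm, there are a classification admitting a feasible network of slope $L$ with safety discrepancy $1/2$, and a sequence of $M$ objects, on which the expected proportion of errors is at least $1/2$.
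\end{theorem}

At safety discrepancy $1/2$, the number of objects needed to learn therefore jumps from $O(\log|I|)$ for $L\le1$ to at least $2^{|I|}$ for every $L>1$.

\section{A CONCRETE EXAMPLE}

Let $|I|=n$, and classify Boolean objects by the parity of their number of features. Any function of fewer than $n$ coordinates has the same mean on the even and on the odd objects.

A single critical neuron with weights $1/n$ and activation $\varphi(u)=\operatorname{dist}(u,\frac2n\mathbb Z)$ spikes with probability $1/n$ on odd objects and never on even ones. A mixture of functions of fewer than $n$ coordinates cannot approximate it within less than $1/(2n)$. Hence $k(\varepsilon)\ge\frac1{2\varepsilon}-1$ in Theorem \ref{thm:kalikow}. Adding a similar neuron for the even class gives a feasible network with safety discrepancy $1/n$.

Hidden neurons cannot raise this discrepancy to a constant. Indeed, let $n>k(\varepsilon)$. In any critical network, the difference of the two output rates is within $2\varepsilon$ of a function which has the same mean on both classes. The safety discrepancy is therefore at most $2\varepsilon$. In contrast, for any slope $L>1$, Theorem \ref{thm:super} gives safety discrepancy $1/2$ with $O_L(n\log n)$ neurons.

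\section{CONCLUSION}

We proved that critical Hawkes networks of any architecture admit an approximate Kalikow decomposition of bounded order. As a result, one fixed hidden layer and local expert aggregation compete with all of them, and no such guarantee is possible at any larger slope. Two questions remain. The first is the true order of $k(\varepsilon)$, for which our bounds are far apart; a polynomial bound would make the result quantitatively meaningful. The second is whether a local rule that also trains the hidden weights can achieve the same oracle inequality with far fewer neurons.

\appendix

\section{TABLE OF NOTATIONS}\label{app:notations}

The notations of Appendix \ref{app:kalikow} (second block) are local to that proof.

\begin{center}
\begin{tabular}{ll}
\toprule
$I$, $\cH$, $J$ & input, hidden and output neurons of the learning network\\
$M$, $N$ & number of objects, duration of a presentation\\
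$k$, $c_k$ & order of the learning network, and $k2^k$\\
$\ell_m$, $e^j_m$, $g^{h\to j}_m$ & loss, error signal, gain\\
\midrule
$\star$ & root of a circuit\\
$\theta_s$, $L_s=1+\theta_s$ & nonlinearity and Lipschitz constant of gate $s$\\
$\pi^s_r$, $\Pi^s_r$ & weight of the paths from $s$ to $r$, without and with Lipschitz constants\\
$m^s_r$ & weight of the lineages of $s$ that visit $r$\\
$\rho_s$, $\omega_s(u)=u/(\rho_s+u)$ & smoothing scale of $s$, and size of a weight at this scale\\
$u_a$, $\lev a$ & weight and level of a label $a$\\
$h_s(u)$, $H_s(u)=uh_s(u)$ & copying probability, and copied weight\\
\bottomrule
\end{tabular}
\end{center}

\section{PROOFS}

\subsection{Proof of Theorem \ref{thm:kalikow}}\label{app:kalikow}

We set
\[
\delta:=\varepsilon/42,\qquad B:=\delta^{-1},\qquad \tau:=\delta^2,\qquad \lambda:=\delta^3,\qquad K:=\delta^{-5},\qquad K_1:=\delta^{-7}.
\]

\paragraph{Circuits.} A \emph{circuit} is a finite totally ordered set of nodes, made of \emph{leaves} followed by \emph{gates}. Its last node is the root $\star$. A leaf carries a coordinate of $x$ or a constant bit. A gate $s$ has an activation $\varphi_s:[0,1]\to[0,1]$ and finitely many connections $e$. Each connection has an origin $i(e)<s$, a sign $\sigma(e)$ and a weight $w_e>0$, and these weights sum to $1$. For a bit $b$, write $b^+=b$ and $b^-=1-b$. Given the earlier nodes,
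\[
X_s\sim\mathcal B(\varphi_s(U_s)),\qquad U_s:=\sum_ew_eX_{i(e)}^{\sigma(e)}.
\]
Sums over $e$ always run over the connections of the gate considered. The \emph{output} of the circuit is the function $x\mapsto\P(X_\star=1)$. We always delete the nodes that cannot be reached from the root.

Unrolling \eqref{eq:hawkes} in time, and absorbing constants into the activations, gives a circuit with $1$-Lipschitz activations and output $f(x)=\P(X^v_t=1\mid x)$.

Suppose that each $\varphi_s$ is $L_s$-Lipschitz, with $L_s=1+\theta_s\ge1$. For a path of connections $\gamma$ from $s$ down to $r$, let $w(\gamma)$ be the product of its weights, and $L(\gamma)$ the product of the $L_v$ over its nodes $v\ne r$. Set
\[
\pi^s_r:=\sum_{\gamma:s\to r}w(\gamma),\qquad \Pi^s_r:=\sum_{\gamma:s\to r}w(\gamma)L(\gamma),\qquad \pi_r:=\pi^\star_r,\qquad \Pi_r:=\Pi^\star_r,
\]
with $\pi^s_s=\Pi^s_s=1$. Let $\Lambda_r=1$ for leaves and $\Lambda_s=L_s\sum_ew_e\Lambda_{i(e)}$ for gates. By induction,
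\begin{equation}\label{eq:Lambda}
\Lambda_s=\sum_{r\text{ leaf}}\Pi^s_r=1+\sum_{r\text{ gate}}\Pi^s_r\theta_r .
\end{equation}
We shall often use the following fact, also immediate by induction. If $z_r\le d_r$ at the leaves and $z_s\le L_s\sum_ew_ez_{i(e)}+d_s$ at the gates, then
\begin{equation}\label{eq:propagate}
z_\star\le\sum_r\Pi_rd_r .
\end{equation}

\subsubsection{Step 1: the total nonlinearity is bounded}

A circuit is \emph{regular} if the numbers $\theta_s$ can be chosen so that, in addition, $\sup_u|\varphi_s(u)-u|\le\theta_s$ and $\Lambda_s\le B$ for every gate.

\begin{proposition}\label{prop:regular}
The function $f$ is uniformly within $\delta$ of a convex combination of outputs of regular circuits.
\end{proposition}

\begin{proof}
Write $X_s=\ind\{\xi_s\le\varphi_s(U_s)\}$ with independent uniform variables $\xi_s$. We define $Y_s\in\{0,1,?\}$ without using $x$. Input leaves have the value $?$ and constant leaves keep their bit. At a gate $s$, let $a_s$ and $q_s$ be the total weights of the connections whose signed $Y$-value is respectively $1$ and $?$. Let $[\underline\varphi_s,\overline\varphi_s]$ be the image of $[a_s,a_s+q_s]$ by $\varphi_s$, and $d_s\le q_s$ its length. Set $Y_s=1$ if $\xi_s\le\underline\varphi_s$, $Y_s=0$ if $\xi_s>\overline\varphi_s$, and $Y_s={?}$ otherwise. By induction, $X_s=Y_s$ whenever $Y_s\neq{?}$.

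Fixing the whole configuration $Y$ confines each $\xi_s$ to an interval. Given $Y$, the $\xi_s$ are thus independent and uniform on these intervals. If $Y_\star\ne{?}$, the conditional output is a constant bit. Otherwise it is the output of the circuit formed by the nodes with $Y_s={?}$, with weights $w_e/q_s$ and activations
\[
u\mapsto\big(\varphi_s(a_s+q_su)-\underline\varphi_s\big)/d_s .
\]
Such an activation $\phi$ maps $[0,1]$ onto itself and is $L_s$-Lipschitz, with $L_s:=q_s/d_s\ge1$. Choose $u_0,u_1$ with $\phi(u_0)=0$ and $\phi(u_1)=1$. Reversing the signs of all connections of $s$ and replacing $u$ by $1-u$ if necessary, we may assume $u_0<u_1$. Then $u_0\le1-1/L_s$, so
\[
\phi(u)\le L_s|u-u_0|\le\max(L_su,L_su_0)\le u+\theta_s .
\]
Symmetrically, $\phi(u)\ge u-\theta_s$.

Let $\Lambda_s$ refer to this conditional circuit, with $\Lambda_s=0$ if $Y_s\ne{?}$. Given the earlier values of $Y$, we have $Y_s={?}$ with probability $d_s$, and in this case $\Lambda_s=d_s^{-1}\sum_ew_e\Lambda_{i(e)}$. Hence $\E\Lambda_s\le\sum_ew_e\E\Lambda_{i(e)}$, and $\E\Lambda_\star\le1$.

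Finally, replace each gate with $\Lambda_s>B$ by a constant leaf. This does not increase any $\Lambda_s$, so the new circuit is regular. Denote its path sums by $\Pi'$. Couple the two circuits with the same uniform variables and apply \eqref{eq:propagate} to the probabilities of disagreement. The outputs differ by at most the sum of $\Pi'_r$ over the new leaves. This sum is at most $\Lambda_\star/B$, because $\Lambda_\star=\sum_r\Pi'_r\Lambda_r$, where $r$ runs over all leaves of the new circuit. We conclude by averaging over $Y$.
\end{proof}

From now on we fix a regular circuit, and we set $\theta_r:=1$ for leaves. By \eqref{eq:Lambda}, for every node $s$,
\begin{equation}\label{eq:budget}
\sum_{r\text{ leaf}}\Pi^s_r\le B,\qquad\sum_{r\text{ gate}}\Pi^s_r\theta_r\le B,\qquad\sum_{r\le s}\pi^s_r\theta_r\le B .
\end{equation}

\subsubsection{Step 2: smoothing}

Each gate independently draws one of its connections, called its \emph{arrow}, with probabilities $w_e$. The \emph{lineage} of a connection is the path that starts with it and then follows the arrows down to a leaf. For $r<s$, let $m^s_r$ be the total weight of the connections of $s$ whose lineage visits $r$. It depends only on the arrows of the nodes strictly between $r$ and $s$, and its mean is $\pi^s_r$.

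For a gate with $\theta_s>0$, let $\rho_s$ be the smallest $\rho\ge\lambda\theta_s/L_s$ such that
\[
\E\sum_{r<s}\theta_r\frac{m^s_r}{\rho+m^s_r}\le K .
\]
The left side is continuous in $\rho$ and at most $B/\rho$. So $\rho_s\le1/2$, and equality holds at $\rho_s$ whenever $\rho_s>\lambda\theta_s/L_s$. If $\theta_s=0$, let $\rho_s=1/2$. We write
\[
\omega_s(u):=\frac u{\rho_s+u},\qquad Q_s:=\sum_{r<s}\theta_r\,\omega_s(m^s_r),\qquad\text{so that }\E Q_s\le K.
\]
The function $\omega_s$ is increasing, subadditive and bounded by $1$.

Mark each node $r$ independently with probability $\lambda\theta_r\le1$. Let $W_s$ be the total weight of the connections of $s$ whose lineage visits a marked node $r<s$.

\begin{proposition}\label{prop:marks}
If $\E Q_s=K$, then $\P(W_s<\rho_s)\le16\delta^2$.
\end{proposition}

\begin{proof}
We use the inequality of \citet{reimer}. On a finite product probability space, let $A\,\square\,A'$ be the event that there are two disjoint sets of coordinates whose values force $A$ and $A'$ respectively. Then $\P(A\,\square\,A')\le\P(A)\P(A')$.

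Write $G_r=\omega_s(m^s_r)$. Let $r'<r<s$, and let $m'$ be the weight of the lineages of $s$ that visit $r'$ but not $r$. By subadditivity,
\[
G_{r'}\le\ind\{\text{the arrows lead from $r$ to $r'$}\}+\omega_s(m').
\]
The indicator is independent of $G_r$ and has mean $\pi^r_{r'}$. The arrows that bring lineages to $r$ are distinct from those that bring lineages to $r'$ while avoiding $r$. Hence, for $t,t'>0$,
\[
\{G_r\ge t,\ \omega_s(m')\ge t'\}\subset\{G_r\ge t\}\,\square\,\{G_{r'}\ge t'\}.
\]
Integrating Reimer's inequality over $t,t'$ gives $\E[G_r\,\omega_s(m')]\le\E G_r\,\E G_{r'}$. So $\operatorname{Cov}(G_r,G_{r'})\le\pi^r_{r'}\E G_r$, which also holds for $r'=r$. By \eqref{eq:budget}, $\operatorname{Var}Q_s\le2BK$.

Let $Y$ be the sum of the $G_r$ over the marked nodes. Then $\E Y=\lambda K=\delta^{-2}$ and $\operatorname{Var}Y\le\lambda K+2\lambda^2BK\le3\delta^{-2}$. By Chebyshev's inequality, $\P(Y\le\delta^{-2}/2)\le12\delta^2$. Let $Y'$ be the contribution to $Y$ of the marked nodes from which the arrows lead to another marked node. By \eqref{eq:budget}, $\E Y'\le\lambda K\cdot\lambda B=1$, so $\P(Y'\ge\delta^{-2}/4)\le4\delta^2$. A lineage visits at most one of the remaining marked nodes, so $W_s/\rho_s\ge Y-Y'$. Outside the two events above, this is at least $\delta^{-2}/4\ge1$.
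\end{proof}

Extend $\varphi_s$ by $\varphi_s(-t)=2\varphi_s(0)-\varphi_s(t)$ and $\varphi_s(1+t)=2\varphi_s(1)-\varphi_s(1-t)$. The extension is $L_s$-Lipschitz. For $u\in[0,1]$, let $\widetilde\varphi_s(u)$ be its mean over $[u-\rho_s,u+\rho_s]$. This is an average of values taken by $\varphi_s$ on $[0,1]$. For instance, if $u\le\rho_s$,
\[
\widetilde\varphi_s(u)=\frac1{2\rho_s}\Big(2(\rho_s-u)\varphi_s(0)+\int_{\rho_s-u}^{\rho_s+u}\varphi_s\Big).
\]
The operation is linear and fixes the identity. Hence $\widetilde\varphi_s$ is $L_s$-Lipschitz with values in $[0,1]$, and $\psi_s:=\widetilde\varphi_s-\mathrm{Id}$ is bounded by $\theta_s$. The extension of $\varphi_s-\mathrm{Id}$ is bounded by $3\theta_s$, and at most one of the points $u\pm\rho_s$ lies outside $[0,1]$. So $\psi_s$ is $(2\theta_s/\rho_s)$-Lipschitz, and
\begin{equation}\label{eq:psi}
|\psi_s(u)-\psi_s(u')|\le4\theta_s\,\omega_s(|u-u'|).
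\end{equation}
The \emph{smoothed circuit} is the one with activations $\widetilde\varphi_s$. We denote its variables by $\widetilde X_s$ and $\widetilde U_s$.

\begin{proposition}\label{prop:smooth}
The outputs of the regular and smoothed circuits differ by at most $33\delta$.
\end{proposition}

\begin{proof}
If $\zeta$ is uniform on $[-\rho,\rho]$, then $\E|d+\zeta|\le\max(|d|,\rho)$. Therefore
\begin{equation}\label{eq:two}
|\widetilde\varphi_s(u')-\varphi_s(u)|\le\min\big\{L_s\max(|u'-u|,\rho_s),\ L_s|u'-u|+2\theta_s\big\}.
\end{equation}
Let $Z_s=1$ if $s$ is marked or the arrows lead from $s$ to a marked node, and $Z_s=0$ otherwise. Then $W_s=\sum_ew_eZ_{i(e)}$. Given its earlier values, $Z_s$ is Bernoulli with parameter $W_s+\lambda\theta_s(1-W_s)$.

We construct $X$, $\widetilde X$ and a copy of $Z$ together, node by node, each with its own transition probabilities. At each gate we couple $X_s$ and $\widetilde X_s$ so as to minimize the probability that they differ. We also arrange that, given the past, one of the events $\{X_s\ne\widetilde X_s\}$ and $\{Z_s=1\}$ contains the other. Let $V_s$ be the indicator of their union, and $\overline V_s=\sum_ew_eV_{i(e)}$. Then $\overline V_s\ge\max(|U_s-\widetilde U_s|,W_s)$, and \eqref{eq:two} gives
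\[
\P(V_s=1\mid\text{past})\le L_s\overline V_s+\lambda\theta_s+2\theta_s\ind\{W_s<\rho_s,\ \rho_s>\lambda\theta_s/L_s\}.
\]
At the leaves $\E V_r=\lambda$. By \eqref{eq:propagate}, \eqref{eq:budget} and Proposition \ref{prop:marks}, $\E V_\star\le2B\lambda+32B\delta^2\le33\delta$.
\end{proof}

\subsubsection{Step 3: renewals}

The marks play no further role. Using the arrows, we now label the nodes in increasing order, without looking at $x$. Some nodes are \emph{sources}, and each source has a \emph{level} in $\{0,1,\dots\}$. A \emph{label} is a pair $a=(r,\sigma)$ made of a source and a sign, and $\lev a$ is the level of $r$. A source $r$ has the label $(r,+)$. The leaves are the sources of level $0$. A connection $e$ \emph{carries} the label of its origin, with the sign multiplied by $\sigma(e)$. At a gate $s$, we denote by $u_a$ the total weight of the connections that carry $a$. Let
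\[
h_s(u):=1-(1-\tau)\min\Big(1,\frac{4\theta_s}{\rho_s+u}\Big),\qquad H_s(u):=u\,h_s(u).
\]
The function $h_s$ is nondecreasing. Since $1-(1-\tau)t\ge\tau^t\ge e^{-t/\tau}$ on $[0,1]$,
\begin{equation}\label{eq:h}
h_s(u)\ge\exp\Big(-\frac{4\theta_s}{\tau(\rho_s+u)}\Big),\qquad 0\le u-H_s(u)\le4\theta_s\omega_s(u).
\end{equation}

Before its arrow is revealed, gate $s$ is declared \emph{active} or \emph{idle} according to the history of the earlier nodes. The rule will be specified below. For now we only require that $s$ be idle if $\theta_s=0$ or $Q_s>K_1$. Let $a$ be the label carried by the arrow of $s$.\\
$\bullet$ If $s$ is idle, it copies $a$.\\
$\bullet$ If $s$ is active, it copies $a$ with probability $h_s(u_a)$. Otherwise it becomes a source, and its level is $y+1$ with probability proportional to
\[
\Delta_y:=\Phi_y-\Phi_{y-1},\qquad\text{where}\quad\Phi_y:=\Big(\sum_{\lev a\le y}\big(L_su_a-H_s(u_a)\big)-\theta_s\Big)_+ .
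\]
We have $\Phi_{-1}=0$, and $\Phi_y=1-\sum_aH_s(u_a)$ for large $y$. Hence $\Delta_y$ is exactly the probability, given the past, that the active gate $s$ becomes a source of level $y+1$. By \eqref{eq:h} and $u\le\frac32\omega_s(u)$,
\begin{equation}\label{eq:Delta}
\Delta_y\le\sum_{\lev a=y}\big(L_su_a-H_s(u_a)\big)\le6\theta_s\sum_{\lev a=y}\omega_s(u_a).
\end{equation}

A label that has lost weight is less likely to be copied, so it could conceivably be driven to extinction. The next proposition rules this out for most sources.

\begin{proposition}[Survival]\label{prop:survival}
There are a number $\beta\in(0,1)$ depending only on $\delta$, and a set $\cD$ of gates depending only on the circuit and $\delta$, with $\sum_{r\in\cD}\Pi_r\theta_r\le2\delta$, such that the following holds. Let $r\notin\cD$ be a gate with $\theta_r>0$. Given any history up to $r$ in which $r$ is a source, the label of the root has source $r$ with probability at least $\beta\Pi_r$.
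\end{proposition}

\begin{proof}
Fix a gate $r$ with $\theta_r>0$ and such a history.

\emph{Forcing a path.} The label of the root has source $r$ if and only if the arrows follow some path $\gamma:\star\to r$ and all gates of $\gamma$ other than $r$ copy. Let $\E^\gamma$ refer to the labelling in which these gates are forced to follow $\gamma$ and to copy. For such a gate $s$, let $u^\gamma_s$ be the weight at $s$ of the label carried by its connection in $\gamma$. The probability to be bounded is
\[
\sum_{\gamma:\star\to r}w(\gamma)\,\E^\gamma\prod_{s\in\gamma\setminus\{r\},\ s\text{ active}}h_s(u^\gamma_s).
\]
The labelling before $s$ is affected only by the part of $\gamma$ below $s$. By \eqref{eq:h} and Jensen's inequality, the probability is therefore at least
\begin{equation}\label{eq:jensen}
\pi_r\exp\Big(-\frac4{\tau\pi_r}\sum_{s>r}\pi_s\theta_s\,T(s,r)\Big),\qquad T(s,r):=\sum_{\gamma:s\to r}w(\gamma)\,\E^\gamma\Big[\frac{\ind\{Q_s\le K_1\}}{\rho_s+u^\gamma_s}\Big].
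\end{equation}

\emph{Comparison with the arrows alone.} Fix $s$ and write $\rho=\rho_s$, $\omega=\omega_s$. For a set $S$ of nodes below $s$, let $m_v(S)$ be the weight of the lineages of $s$ that reach $v$ without visiting $S$ before $v$. Define
\[
\chi_v(S):=\ind\Big\{\sum_{v\le v'<s}\theta_{v'}\,\omega(m_{v'}(S))\le K_1\Big\},\qquad t_v(S):=8\theta_v\,\omega(m_v(S))\,\chi_v(S).
\]
These quantities depend only on the elements of $S$ larger than $v$, and on the arrows of the nodes larger than $v$ that are not in $S$. Write $(r,s)$ for the set of nodes strictly between $r$ and $s$, and let
\[
\Gamma(s,r):=\E\sum_{S\subset(r,s)}t_r(S)\prod_{v\in S}t_v(S).
\]
The expectation is over the arrows only, so $\Gamma$ does not depend on the labelling. We claim that
\begin{equation}\label{eq:claim}
\sum_{r<s}\Gamma(s,r)\le e^{8K_1}\qquad\text{and}\qquad\theta_r\,T(s,r)\le\Gamma(s,r).
\end{equation}

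For the first inequality, fix the arrows and consider the sets $S'=S\cup\{r\}$. It suffices to bound $\sum_{S'}\prod_{v\in S'}t_v(S')$. Draw a random set $S'$ by scanning the nodes downwards from $s$, including $v$ with probability $t_v/(1+t_v)$, which is determined by the previous choices. If $\nu$ is the law of this set, then
\[
\prod_{v\in S'}t_v(S')=\nu(S')\prod_{v<s}\big(1+t_v(S')\big)\le\nu(S')\,e^{8K_1},
\]
because the indicators $\chi_v$ ensure that $\sum_vt_v(S')\le8K_1$. Summing over $S'$ proves the first inequality.

For the second, fix $\gamma:s\to r$ and let $\sigma$ be the product of its signs. Let $m_{r,\sigma}(S)$ be the part of $m_r(S)$ that comes from lineages whose signs, down to $r$, have product $\sigma$. In the forced labelling, let $A$ be the set of gates of $(r,s)$ that become sources although their arrow carries a label with source $r$. Then $A$ avoids $\gamma$. There are two labels with source $r$, so \eqref{eq:h} gives
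\begin{equation}\label{eq:flux}
\P^\gamma(v\in A\mid\text{past})\le8\theta_v .
\end{equation}
On a lineage that reaches $r$ and avoids $A$, every gate of $(r,s)$ copies. Hence $u^\gamma_s\ge m_{r,\sigma}(A)$.

Given the labelling, draw a subset $S\subset A$ by scanning $A$ downwards, including $v$ with probability $\omega(m_v(S))$. Let $D=\sum_{v\in A\setminus S}m_v(S)$. The probability of obtaining $S$ is
\[
\prod_{v\in S}\omega(m_v(S))\prod_{v\in A\setminus S}\frac{\rho}{\rho+m_v(S)}\le\frac1{1+D/\rho}\prod_{v\in S}\omega(m_v(S)).
\]
Besides, $m_{r,\sigma}(S)\le m_{r,\sigma}(A)+D$, so that $\rho+m_{r,\sigma}(S)\le(1+D/\rho)(\rho+u^\gamma_s)$. Finally, $Q_s\le K_1$ implies $\chi_r(S)=1$. Averaging over $S$, we get
\[
\frac{\ind\{Q_s\le K_1\}}{\rho+u^\gamma_s}\le\sum_{S\subset A}G_{S,\sigma},\qquad G_{S,\sigma}:=\frac{\chi_r(S)}{\rho+m_{r,\sigma}(S)}\prod_{v\in S}\omega(m_v(S)).
\]

For a fixed set $S$, the variable $G_{S,\sigma}$ is a function of the arrows of $(r,s)\setminus S$. We integrate out the nodes from the last to the first. At a node outside $S$, the arrow is either forced or independent of the past. At a node of $S$, we use \eqref{eq:flux}. This gives
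\[
\E^\gamma\big[\ind\{S\subset A\}G_{S,\sigma}\big]\le\ind\{S\cap\gamma=\emptyset\}\;\E\big[G_{S,\sigma}\mid\text{the arrows follow }\gamma\big]\prod_{v\in S}8\theta_v .
\]
Multiply by $w(\gamma)$ and sum over the paths $\gamma:s\to r$ of sign $\sigma$. The right side becomes $\E[m_{r,\sigma}(S)G_{S,\sigma}]\prod_{v\in S}8\theta_v$. Since $\sum_\sigma\omega(m_{r,\sigma}(S))\le2\omega(m_r(S))$,
\[
\theta_rT(s,r)\le\E\sum_{S\subset(r,s)}2\theta_r\,\omega(m_r(S))\,\chi_r(S)\prod_{v\in S}8\theta_v\,\omega(m_v(S)).
\]
As $\chi_r(S)\le\chi_v(S)$ for $v>r$, this proves \eqref{eq:claim}.

\emph{Discarding atypical gates.} In the rest of the proof, $r$ runs over the gates with $\theta_r>0$. Let $\kappa_r:=(\pi_r\theta_r)^{-1}\sum_{s>r}\pi_s\theta_s\Gamma(s,r)$. By \eqref{eq:claim}, the bound \eqref{eq:jensen} is at least $\pi_re^{-4\kappa_r/\tau}$, and
\begin{equation}\label{eq:kappa}
\sum_r\pi_r\theta_r\kappa_r\le Be^{8K_1}.
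\end{equation}
It remains to compare $\pi_r$ with $\Pi_r$. The ratio $\pi_r/\Pi_r$ is the mean of $1/L(\gamma)$ under the law $w(\gamma)L(\gamma)/\Pi_r$ on paths $\gamma:\star\to r$. By Jensen's inequality and $\ln L_s\le\theta_s$, we get $\Pi_r\ln(\Pi_r/\pi_r)\le\sum_{s>r}\Pi_s\Pi^s_r\theta_s$. Hence, by \eqref{eq:budget},
\begin{equation}\label{eq:tilt}
\sum_r\Pi_r\theta_r\ln(\Pi_r/\pi_r)\le B^2 .
\end{equation}
Set $T_1=\delta^{-3}$ and $T_2=\delta^{-2}e^{T_1+8K_1}$. Let $\cD$ be the set of $r$ such that $\ln(\Pi_r/\pi_r)>T_1$ or $\kappa_r>T_2$. By Markov's inequality, \eqref{eq:tilt} and \eqref{eq:kappa},
\[
\sum_{r\in\cD}\Pi_r\theta_r\le B^2/T_1+e^{T_1}Be^{8K_1}/T_2=2\delta .
\]
The proposition follows with $\beta:=\exp(-T_1-4T_2/\tau)$.
\end{proof}

We can now specify the rule. Let $R:=\lceil\beta^{-1}\ln(B/\delta)\rceil$ and $K_2:=\delta^{-2}(12K)^R$. A gate $s$ is idle if and only if
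\[
\theta_s=0,\quad\text{or}\quad s\in\cD,\quad\text{or}\quad Q_s>K_1,\quad\text{or}\quad C_s:=\sum_{\lev a<R}\omega_s(u_a)>K_2 .
\]

\begin{proposition}\label{prop:levels}
The label of the root has level larger than $R$ with probability at most $\delta$. Moreover, $\sum_{s\text{ gate}}\Pi_s\theta_s\P(s\text{ is idle})\le4\delta$.
\end{proposition}

\begin{proof}
Let $z_v$ be the probability that the label of $v$ has level $y$, and $n_v(y)$ the probability that $v$ is a source of level $y$. At an active gate, the first inequality of \eqref{eq:Delta} shows that a label of level $y$ is copied with conditional probability at most $L_s\sum_{\lev a=y}u_a-\Delta_y$. At an idle gate this probability is $\sum_{\lev a=y}u_a$. Therefore
\[
z_s\le L_s\sum_ew_ez_{i(e)}+n_s(y)-n_s(y+1),
\]
and $z_r=n_r(y)-n_r(y+1)$ at the leaves. Set $\mu_y=\sum_v\Pi_vn_v(y)$. By \eqref{eq:propagate}, the root has level $y$ with probability at most $\mu_y-\mu_{y+1}$. For $y\ge1$, this probability is at least $\beta\mu_y$ by Proposition \ref{prop:survival}, since idle gates never become sources. As $\mu_1\le\mu_0\le B$, the level of the root exceeds $R$ with probability at most $\mu_{R+1}\le B(1-\beta)^R\le\delta$.

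Next we show by induction that $n_r(y)\le(12K)^y\theta_r$ for all $r$. This holds for $y=0$. The two labels with source $r$ each have weight at most $m^s_r$ at $s$, and $m^s_r$ is independent of the history up to $r$. So
\[
\E\sum_{\lev a=y}\omega_s(u_a)\le2\sum_{r<s}n_r(y)\,\E\,\omega_s(m^s_r)\le2K(12K)^y,
\]
and \eqref{eq:Delta} completes the induction. Summing over $y<R$ gives $\E C_s\le(12K)^R$. By Markov's inequality, each of the events $Q_s>K_1$ and $C_s>K_2$ has probability at most $\delta^2$. The sum in the statement is thus at most $2\delta+2\delta^2B=4\delta$.
\end{proof}

\subsubsection{Step 4: a computation of depth $R$}

Given the labelling, we assign a bit $b_r$ to each source of level at most $R$. The label $(r,\sigma)$ then has the \emph{value} $b_r^\sigma$. We let $\widehat X_v$ be the value of the label of $v$, with $\widehat X_v={?}$ if its level exceeds $R$. Leaves keep their own bits.

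Consider an active gate $s$, and let $-1\le y\le R$. For $b\in\{0,1\}$, let $A^b_y$ be the set of labels present at $s$ with level at most $y$ and value $b$. Define
\[
n^b_y:=\sum_{a\in A^b_y}u_a,\qquad\cI_y:=[n^1_y,\,1-n^0_y],
\]
\begin{align*}
D^1_y&:=(1-\tau)\min_{\cI_y}\widetilde\varphi_s+\tau n^1_y-\sum_{a\in A^1_y}H_s(u_a),\\
D^0_y&:=(1-\tau)\min_{\cI_y}(1-\widetilde\varphi_s)+\tau n^0_y-\sum_{a\in A^0_y}H_s(u_a).
\end{align*}
The interval $\cI_y$ contains the inputs of $s$ that are compatible with the levels up to $y$. Up to the small term in $\tau$, $D^b_y$ is the probability of the value $b$ that these levels guarantee and that copying has not used.

\emph{The sequences $D^b_y$ are nonnegative and nondecreasing.} Clearly $D^b_{-1}\ge0$. Let $n=n^1_y-n^1_{y-1}$. If $u\in\cI_y$, then both $u$ and $u-n$ belong to $\cI_{y-1}$. By \eqref{eq:psi},
\[
\min_{\cI_y}\widetilde\varphi_s-\min_{\cI_{y-1}}\widetilde\varphi_s\ge\big(n-4\theta_s\omega_s(n)\big)_+ .
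\]
The sum of the first two terms of $D^1$ therefore increases by at least $(1-\tau)(n-4\theta_s\omega_s(n))_++\tau n=H_s(n)$. Since $h_s$ is nondecreasing, $H_s(n)\ge\sum_{a\in A^1_y\setminus A^1_{y-1}}H_s(u_a)$. The case $b=0$ is symmetric.

\emph{We have $D^0_y+D^1_y\ge\Phi_y$.} Indeed, the sum is nonnegative, and since $\widetilde\varphi_s$ is $L_s$-Lipschitz,
\[
D^0_y+D^1_y\ge1-L_s|\cI_y|-\sum_{\lev a\le y}H_s(u_a)=\sum_{\lev a\le y}\big(L_su_a-H_s(u_a)\big)-\theta_s .
\]

Now set $\Phi^1_{-1}=0$ and
\[
\Phi^1_y:=\min\big(\Phi^1_{y-1}+\Delta_y,\ D^1_y\big),\qquad\Phi^0_y:=\Phi_y-\Phi^1_y .
\]
Note that $\Phi^0_y=\max(\Phi^0_{y-1},\Phi_y-D^1_y)$. The two properties above give, by induction,
\begin{equation}\label{eq:fill}
0\le\Phi^1_y-\Phi^1_{y-1}\le\Delta_y,\qquad\Phi^1_y\le D^1_y,\qquad\Phi^0_y\le D^0_y .
\end{equation}
If $s$ is a source of level $y+1\le R$, we set $b_s:=\ind\{\xi_s\le p_s\}$, where $\xi_s$ is a new uniform variable and
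\[
p_s:=\frac{\Phi^1_y-\Phi^1_{y-1}}{\Delta_y}\quad\text{if }\Delta_y\ge\frac{\tau\theta_s}{R},\qquad p_s:=0\quad\text{otherwise.}
\]
Given the labelling, $p_s$ depends only on the bits of sources of level at most $y$.

\begin{proposition}\label{prop:values}
For every $x$, $|\P(\widetilde X_\star=1)-\P(\widehat X_\star=1)|\le7\delta$.
\end{proposition}

\begin{proof}
Let $P^b_s$ be the probability that $\widehat X_s=b$, given the labels and bits of the earlier nodes. Define $n^b_R$ and $\cI_R$ in the same way for idle gates, and let $u\in\cI_R$. At an active gate, \eqref{eq:fill} and $D^1_{R-1}\le D^1_R$ give
\[
P^1_s\le\sum_{a\in A^1_R}H_s(u_a)+\Phi^1_{R-1}\le(1-\tau)\widetilde\varphi_s(u)+\tau u\le\widetilde\varphi_s(u)+\tau\theta_s .
\]
The same computation applies to $P^0_s$, with an additional term of at most $\tau\theta_s$ from the levels where $\Delta_y<\tau\theta_s/R$. At an idle gate, $P^1_s=n^1_R\le u$ and $P^0_s=n^0_R\le1-u$. So in all cases, for every $u\in\cI_R$,
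\begin{equation}\label{eq:sandwich}
P^1_s\le\widetilde\varphi_s(u)+d_s,\qquad P^0_s\le1-\widetilde\varphi_s(u)+d_s,\qquad d_s:=\theta_s\big(2\tau+\ind\{s\text{ is idle}\}\big).
\end{equation}

Say that a node is in \emph{conflict} if $\widehat X_s=1-\widetilde X_s$. We construct $\widetilde X$ together with the labels and bits, node by node, minimizing the conditional probability of a conflict. This probability equals
\[
\big(P^1_s-\widetilde\varphi_s(\widetilde U_s)\big)_++\big(P^0_s-1+\widetilde\varphi_s(\widetilde U_s)\big)_+ ,
\]
and at most one term is nonzero, because $P^0_s+P^1_s\le1$. By \eqref{eq:sandwich}, it is at most $L_s\operatorname{dist}(\widetilde U_s,\cI_R)+d_s$. This distance is at most the total weight of the connections whose origin is in conflict. By \eqref{eq:propagate} and Proposition \ref{prop:levels}, the root is in conflict with probability at most $2\tau B+4\delta=6\delta$. Finally, $\P(\widehat X_\star={?})\le\delta$.
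\end{proof}

\subsubsection{Step 5: sampling}

\begin{proposition}\label{prop:sample}
There is $Z\ge1$, depending only on $\delta$, with the following property. Fix the labelling, a source $s$ of level $y+1\in\{1,\dots,R\}$, and $\zeta\in(0,1]$. One can draw at most $(Z/\zeta)^2$ sources of level at most $y$, without looking at any bit, and compute from their bits a number $p'_s\in[0,1]$ such that $\E|p'_s-p_s|\le\zeta$ for every assignment of bits.
\end{proposition}

\begin{proof}
We may assume $\Delta_y\ge\tau\theta_s/R$. For $0\le y'\le y$,
\[
D^1_{y'}=(1-\tau)\min_{0\le t\le|\cI_{y'}|}\big(t+\psi_s(n^1_{y'}+t)\big)+\sum_{a\in A^1_{y'}}\big(u_a-H_s(u_a)\big).
\]
The length $|\cI_{y'}|$ is fixed by the labelling. Hence the first term is a $(2\theta_s/\rho_s)$-Lipschitz function of $n^1_{y'}\in[0,1-|\cI_{y'}|]$. In the second term, $0\le u_a-H_s(u_a)\le4\theta_su_a/\rho_s$.

Since $s$ is active, $C_s\le K_2$. So among the labels of level at most $y$, at most $2K_2$ have $u_a\ge\rho_s$, and the others have total weight at most $2\rho_sK_2$. We read the values of the former, and of $T$ labels drawn independently among the latter with probabilities proportional to $u_a$. The empirical means estimate $n^1_{y'}$ with mean absolute error at most $2\rho_sK_2/\sqrt T$, and the second term with mean absolute error at most $8\theta_sK_2/\sqrt T$. After projecting the first estimate on $[0,1-|\cI_{y'}|]$, we obtain $D^1_{y'}$ with mean absolute error at most $12\theta_sK_2/\sqrt T$.

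Both $\Phi^1_y$ and $\Phi^1_{y-1}$ are $1$-Lipschitz functions of $(D^1_{y'})_{0\le y'\le y}$ for the supremum norm, and this vector has at most $R$ entries. The resulting estimate of $p_s$, projected on $[0,1]$, has mean absolute error at most $24R^2K_2/(\tau\sqrt T)$. The proposition follows with $Z=O(R^2K_2/\tau)$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:kalikow}]
Set $\varepsilon_R=\delta$ and, for $y=R,\dots,1$,
\[
k_y:=(2Z/\varepsilon_y)^2,\qquad\varepsilon_{y-1}:=\varepsilon_y/(2k_y).
\]
Fix the labelling. We define approximate bits $b'_s$ by induction on the level, with $b'_r=b_r$ at the leaves. A source $s$ of level $y\in\{1,\dots,R\}$ draws its own independent sample as in Proposition \ref{prop:sample}, with $\zeta=\varepsilon_y/2$. It computes $p'_s$ from the \emph{approximate} bits of this sample, and sets $b'_s=\ind\{\xi_s\le p'_s\}$.

Then $\P(b'_s\ne b_s)\le\varepsilon_y$. Indeed, the sample of $s$ is independent of the exact and approximate bits of lower levels. By induction, it contains a wrong bit with probability at most $k_y\varepsilon_{y-1}=\varepsilon_y/2$. With the exact bits, the rule would err with probability at most $\varepsilon_y/2$.

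Let $F(x)$ be the value of the label of the root computed from the approximate bits, and $F(x)=0$ if its level exceeds $R$. Then $|\E F(x)-\P(\widehat X_\star=1)|\le\delta$. The labelling, the samples and the $\xi_s$ do not depend on $x$. Once they are fixed, $F$ is a function of at most $\prod_{y=1}^Rk_y$ leaves. We take for $k(\varepsilon)$ this product, rounded up.

Draw first the regular circuit given by Proposition \ref{prop:regular}, and then $F$. By Propositions \ref{prop:regular}, \ref{prop:smooth} and \ref{prop:values},
\[
\sup_x|f(x)-\E F(x)|\le\delta+33\delta+7\delta+\delta=\varepsilon .
\]
Finally, $R\le\exp\exp(O(\delta^{-7}))$, $\ln Z=O(R\ln K)$ and $\ln k(\varepsilon)=O(3^R\ln Z)$, which gives the announced size of $k(\varepsilon)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

Let $p^h_o$ be the spiking probability of the hidden neuron $h$ when $o$ is presented.

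\begin{proposition}\label{prop:shallow}
Let $k\ge k(\varepsilon)$. For every critical network $\cN$ and every $j\in J$, there is a probability distribution $q^j$ on $\cH$ such that, for all objects $o$,
\[
\Big|c_k\sum_hq^{h\to j}p^h_o-p^j_o(\cN)\Big|\le\varepsilon .
\]
\end{proposition}

\begin{proof}
Apply Theorem \ref{thm:kalikow} to neuron $j$ at a uniformly chosen read-out time. Each realization of $F$ is a sum of at most $2^k$ indicators of patterns, where a pattern is a list of $k$ conditions $x^i_t=0$ or $x^i_t=1$, with repetitions allowed. Adding contradictory patterns, we may assume that there are exactly $2^k$ terms. A pattern involves at most $k$ distinct times. Since the input vectors are i.i.d., replacing these times by distinct lags in $\{1,\dots,k\}$ does not change its probability under any object. The pattern then defines a neuron $h\in\cH$, and its probability is $kp^h_o$. Take for $q^j$ the law of $h$ when $F$ is drawn and one of its $2^k$ terms is chosen uniformly.
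\end{proof}

Let $\bar p^{\,j}_m=\sum_hq^{h\to j}p^h_{o(m)}$. By convexity,
\[
\ell_m(c_k\widehat p_m)-\ell_m(c_k\bar p_m)\le c_k\sum_{j\in J}e^j_m\big(\bar p^{\,j}_m-\widehat p^{\,j}_m\big).
\]
Since $|e^j_m|\le1$, each term of the last sum is at most
\[
\sum_h\big(q^{h\to j}-w^{h\to j}_m\big)g^{h\to j}_m+\sum_hq^{h\to j}\big|p^h_{o(m)}-\widehat p^{\,h}_m\big|+\Big|\sum_hw^{h\to j}_m\widehat p^{\,h}_m-\widehat p^{\,j}_m\Big| .
\]
For every sequence of gains in $[-1,1]$, the regret of EWA is at most $\ln|\cH|/\eta+\eta M/2$ \citep[Theorem 2.2, after rescaling]{cbl}. So the first terms sum over $m$ to at most $\sqrt{2M\ln|\cH|}$. The spikes $X^h_t$ and $X^h_{t'}$ are independent when $|t-t'|\ge k$, so the second term has expectation at most $\sqrt{k/(2N)}$. Given the weights and the hidden spikes, the $N$ spikes of $j$ are independent, so the third term has expectation at most $1/(2\sqrt N)$. Therefore
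\begin{equation}\label{eq:regret}
\E\Big[\frac1M\sum_m\ell_m(c_k\widehat p_m)\Big]\le\frac1M\sum_m\ell_m(c_k\bar p_m)+|J|\big(E_{\mathrm{reg}}(M)+E(N)\big).
\end{equation}
By Proposition \ref{prop:shallow}, $\ell_m(c_k\bar p_m)\le\ell_m(p_{o(m)}(\cN))+|J|\varepsilon$. We conclude by taking the infimum over $\cN$.\qed

\subsubsection{Proof of Corollary \ref{cor}}

Apply Proposition \ref{prop:shallow} to the feasible network, with $\varepsilon=\gamma/4$. If $o(m)\in j$, then $c_k(\bar p^{\,j}_m-\bar p^{\,j'}_m)\ge\gamma/2$ for all $j'\ne j$, so $\ell_m(c_k\bar p_m)=0$. On the other hand, $\ell_m(c_k\widehat p_m)\ge\gamma/2$ whenever $o(m)$ is misclassified. The result follows from \eqref{eq:regret}.\qed

\subsection{Proof of Theorem \ref{thm:super}}

We may assume $L\le2$. All neurons use the activation $\varphi(u)=(\frac12+Lu)_+\wedge1$. Let $D=\lceil2/(L-1)\rceil$. Each NAND gate is replaced by populations numbered $0,\dots,D$, of $P$ neurons each.

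Let $X$ and $X'$ be the spikes representing the two arguments of the gate. The neurons of population $0$ apply $\varphi$ to $\frac34-\frac12(X+X')$. Those of population $d+1$ apply it to the mean activity of population $d$ minus $\frac12$. One neuron of population $D$ represents the result. These neurons are of the form \eqref{eq:hawkes}. We evaluate the gates one after the other, and choose the lags so that each population is read at a single time.

Suppose that $X$ and $X'$ are correct. Let $\frac12+a_d$ be the conditional probability that a neuron of population $d$ takes the correct value. Then $a_0\ge1/4$. If $a_d\ge1/4$ and the mean activity of population $d$ is within $(L-1)/16$ of its conditional expectation, then
\[
a_{d+1}\ge\min\Big\{\frac12,\ L\Big(a_d-\frac{L-1}{16}\Big)\Big\}\ge\min\Big\{\frac12,\ a_d+\frac{L-1}8\Big\}.
\]
So if no population deviates by more than $(L-1)/16$, then $a_D=1/2$ and the result is correct. By Hoeffding's inequality, such a deviation occurs somewhere with probability at most $2SD\exp(-P(L-1)^2/128)$. This is at most $1/4$ for some $P=O_L(\log(2S))$.

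The two output neurons apply $\varphi$ to $\pm(X-\frac12)$, where $X$ represents the last gate. They reproduce $X$ and $1-X$ exactly. The safety discrepancy is thus at least $1/2$, which proves the first statement.

For the second, present $M$ distinct Boolean objects, and draw the classes of all Boolean objects independently and uniformly. The class of $o(m)$ is independent of everything that the algorithm has seen when it classifies $o(m)$. The proportion of errors therefore has expectation $1/2$, and it has expectation at least $1/2$ for some fixed classification. This classification is computed by a NAND circuit, so the first statement provides a feasible network.\qed

\end{document}
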